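\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{lemma}{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\nbr}[1]{\|#1\|}

\title{Doubly Exponential Complexity of Gradient Descent\\ with Layer-wise Proportional Updates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section{Introduction}

In a deep network, the gradient of a layer can be far too large or far too small for the weights it is meant to change. LARS~\cite{lars} and PercentDelta~\cite{percent} respond by moving every layer by a prescribed fraction of its own norm. For weights $w=(w^1,\dots,w^m)$ split into $m$ layers, and $g_k^l=\nabla_l f(w_k)$, the update is
\begin{equation}\label{eq:update}
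w_{k+1}^l=w_k^l-\eta_k\frac{\nbr{w_k^l}}{\nbr{g_k^l}}\,g_k^l ,
\end{equation}
where a layer with zero gradient stays in place. LARS uses the $L_2$ norm and PercentDelta the $L_1$ norm.

Gitman, Dilipkumar and Parr~\cite{gitman} asked whether this rule works beyond neural networks, and whether another norm or learning rate schedule would improve it. They noticed that a scalar weight with the wrong sign is trapped at the origin. For one layer and a smooth strongly convex objective, they gave an $O(\epsilon^{-1.5})$ bound under the assumption that the iterates stay away from the origin. The standard later analysis~\cite{lamb} avoids the difficulty by clipping the weight norm in~\eqref{eq:update}. This leaves open the complexity of the rule itself. In particular, is it efficient on smooth convex problems whenever no layer gets trapped?

We show that it is not, and that its worst-case complexity is \emph{doubly exponential} in the number of layers. There is a smooth strongly convex function on which gradient descent reduces the optimality gap by a factor of $m$ in $O(m^5)$ steps, while~\eqref{eq:update} needs $2^{2^{\Omega(m)}}$ steps. This holds for any norm, any layer dimensions and every sequence of learning rates in $[0,1/4]$, and it survives random initialization. Conversely, on smooth convex problems, LARS with a small fixed learning rate reaches a point where every layer is nearly stationary or trapped within $2^{O(2^m)}$ steps, times a polynomial in the inverse accuracy. For scalar layers with the correct signs, the two results identify the worst-case complexity as $2^{2^{\Theta(m)}}$.

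\section{Related Work}

Discarding the length of the gradient is harmless in convex optimization, since normalized gradient descent retains the usual polynomial rates~\cite{hazan,orabona}. Layer-wise normalization also has such rates. You et al.~\cite{lamb} replace $\nbr{w^l}$ in~\eqref{eq:update} by a function of it that is bounded above and below by positive constants, and obtain polynomial rates for LARS and LAMB. Lou and You~\cite{orscale} analyze orthogonalized updates with a clipped trust ratio. These bounds become vacuous as the lower clip tends to zero. With scalar layers, \eqref{eq:update} is the multiplicative sign rule behind the Madam optimizer~\cite{madam}.

The idea that a long wait can cause a longer one is known in non-convex settings. Du et al.~\cite{du} use it to make gradient descent spend exponential time near saddle points. Closest to our result, Anagnostides et al.~\cite{ftrl} prove exponential and doubly exponential lower bounds for dynamics of the follow-the-leader type in potential games, where the objective is again non-convex. Cai et al.~\cite{cai} trace slow last-iterate convergence in zero-sum games to a similar inability to forget. Our main task is to sustain exponentially many such waits within a smooth strongly convex function. We use a variant of Nesterov's chain~\cite{nesterov}, the conjugation technique of smooth convex interpolation~\cite{taylor}, and a multi-scale encoding in the spirit of Assouad's embedding~\cite{assouad}.

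Section~\ref{sec:simple} explains the basic mechanism on a short example. Section~\ref{sec:general} states the two main theorems, which are proved in the Appendix.

\section{Analysis of simple layered functions}\label{sec:simple}

Multiplying a norm by a constant does not change~\eqref{eq:update}. We may therefore assume that in each layer $\nbr{\cdot}_2\le\nbr{\cdot}$, and that $\nbr{e}=\nbr{e}_2=1$ for some vector $e$. For the $L_1$ and $L_2$ norms, take the first coordinate vector. We write $x^l=\inner{w^l}{e}$ and $x=(x^1,\dots,x^m)$, and we put $f^*=\min f$. The \emph{time} of iterate $k$ is $t_k=\sum_{j<k}\eta_j$. All learning rates are at most $1$, so $t_k\le k$.

\subsection{A chain with exponential delay}\label{sec:chain}

Put $x^0=7m$ and consider
\[
f(w)=\frac12\sum_{l=1}^m\big(x^{l-1}-x^l-3\big)_+^2+\frac{1}{50m^2}\nbr{w}_2^2 .
\]
This function is strongly convex with condition number at most $100m^2+1$. Start anywhere with $\nbr{w_0^l}\le1$ for all $l$, and let $T_l$ be the first time at which $\nbr{w^l}>2$.

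Before $T_l$, the terms $l+1,\dots,m$ of the sum vanish. The later layers then feel only the weight decay term. That term is small, but~\eqref{eq:update} normalizes it, so each step multiplies these layers by $1-\eta_k$. At time $T_l$ we thus have $\nbr{w^{l+1}}\le e^{-T_l}$. A step increases a norm by a factor of at most $1+\eta_k$, so
\[
T_{l+1}\ge 2T_l+\log2,\qquad\text{and hence}\qquad T_m\ge(2^m-1)\log 2 .
\]
Before $T_m$, the $m$ positive parts add up to at least $4m-2\ge2m$, which gives $f\ge2m$. On the other hand, $f^*\le f(7me,\dots,7me)<m$ and $f(w_0)\le25m^2$. Reducing the gap by a factor of $25m$ therefore takes exponentially many steps, more than $10^{17}$ for $m=60$.

\subsection{A layer following a target}

For the main lower bound we also need to know when a layer \emph{does} recover. Suppose that the gradient of a single layer $w$ is a positive multiple of $w-\theta e$. We call $\theta\ge0$ the \emph{target}. It may change from step to step. Let the learning rates be at most $\bar\eta\le1/4$, write $x=\inner we$, and define the convex cone
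\[
\C=\{w:\ x>0,\ \nbr{w-xe}\le x\}.
\]
We say that the layer is \emph{settled at} $c>0$ if $\nbr{w-ce}\le\bar\eta c$. A settled layer lies in $\C$.

\begin{lemma}\label{lm:target}
Let $w^+$ be the result of a step with learning rate $\eta$ and target $\theta$.
\begin{enumerate}
\item[(i)] Either $w^+$ lies on the segment from $w$ to $\theta e$, or it is settled at $\theta$. In particular, a step preserves membership in $\C$ and being settled at $\theta$.
\item[(ii)] In $\C$, the coordinate $x$ moves in the direction of $\theta$, by at most $2\eta x$. If $x\le\theta/2$ then $x^+\ge e^{\eta/3}x$, and if $x\ge2\theta$ then $x^+\le e^{-\eta/3}x$. Targets $\theta\ge c$ preserve any bound $x\ge y$ with $y\le(1-2\bar\eta)c$. Targets $\theta\le c$ preserve any bound $x\le y$ with $y\ge(1+2\bar\eta)c$.
\item[(iii)] Under a fixed target $c>0$, a layer in $\C$ is settled after time $3|\log(x/c)|+7$.
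\item[(iv)] Suppose that $\nbr w\le1\le B$ and $\min_{s\ge0}\nbr{w+se}\ge\nu>0$. Under a fixed target $0<c\le B$, the layer is settled after time $(2B/\nu)\log(8B/c)+7$.
\end{enumerate}
\end{lemma}

\section{General convex functions of $m$ layers}\label{sec:general}

\subsection{Lower bound for every learning rate schedule}

The chain spends one layer on each doubling of the time. To obtain exponentially many doublings, layers have to shrink and recover many times, and convexity obstructs this in two ways.

First, a long wait takes place near the minimizer over a subspace on which some layers vanish. Once $f$ has dropped below that minimum, the same set of layers cannot cause another wait. We generate exponentially many sets with a binary counter.

Second, if a layer with a large gradient recovers, then $f$ drops substantially. We therefore pass the gradient from one set of tiny layers to the next in exponentially many small increments, and let a layer recover only after its large gradient is gone. Auxiliary layers, which oscillate at all dyadic time scales, make this transfer compatible with convexity.

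\begin{theorem}\label{th:lower}
Let $\gamma=1/64000$, let $m$ be larger than an absolute constant, and let $0<\mu\le m^{-7}$ and $0<\bar\eta\le1/4$. For any layer dimensions and norms there is a $\mu$-strongly convex function $f$, with $2$-Lipschitz gradient and minimizer $m^{15}(e,\dots,e)$, that has the following property. For every starting point with
\begin{equation}\label{eq:init}
\nbr{w_0^l}\le1,\qquad \min_{s\ge0}\nbr{w_0^l+se}\ge2^{-m/10}\qquad(l=1,\dots,m)
\end{equation}
and every sequence $\eta_k\in[0,\bar\eta]$, the iterates~\eqref{eq:update} satisfy
\[
f(w_k)-f^*\ \ge\ \frac{f(w_0)-f^*}{m}\quad\text{whenever } t_k\le2^{Q},\qquad
Q=\gamma\min\Big\{2^{\gamma m},\ \frac1{m^7\mu\bar\eta}\Big\}.
\]
From the same points, gradient descent with step $1/2$ gets below this gap in $O(m^5)$ iterations.
\end{theorem}

The function is fixed before the learning rates are. The theorem thus covers warm-up, decay, restarts, line search over $[0,\bar\eta]$, and schedules tuned with full knowledge of $f$.

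For scalar layers, condition~\eqref{eq:init} says that $w_0^l\in[2^{-m/10},1]$, so all the signs are correct. For LARS with layers of dimension at least two, each drawn uniformly from its unit sphere, the condition holds with probability at least $1-m2^{-m/10}$.

\begin{corollary}\label{cor:lower}
(a) On some smooth strongly convex function of $m$ layers, every schedule in $[0,1/4]$ needs $2^{2^{\Omega(m)}}$ iterations to reduce the gap by a factor greater than $m$.

(b) For every small $\eta$ there is a function with $m=O(\log(1/\eta))$ layers and condition number $O(\log^7(1/\eta))$ on which every schedule in $[0,\eta]$ needs $2^{\Omega(1/\eta)}$ iterations for the same task.
\end{corollary}
\begin{proof}
For (a), take $\bar\eta=1/4$ and $\mu=m^{-7}2^{-\gamma m}$. For (b), take $\bar\eta=\eta$, $m=\lceil\gamma^{-1}\log_2(1/\eta)\rceil$ and $\mu=m^{-7}$.
\end{proof}

Part (b) shows that the slowdown does not require severe ill-conditioning. With the choice $\eta\asymp\sqrt\epsilon$ made in~\cite{gitman}, it gives $2^{\Omega(1/\sqrt\epsilon)}$ iterations.

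\subsection{Upper bound with fixed learning rate}

In this subsection the norm is Euclidean. To first order, a step decreases $f$ by $\eta\Psi(w)$, where
\[
\Psi(w)=\sum_l\nbr{w^l}\,\nbr{\nabla_lf(w)} .
\]
So LARS can wait only where $\Psi$ is small. Define the \emph{pattern} of $w$ as the set $\{l:\nbr{w^l}\le\nbr{\nabla_lf(w)}\}$. The next lemma shows that there are essentially only $2^m$ ways to wait.

\begin{lemma}\label{lm:pattern}
Let $f$ be convex with $1$-Lipschitz gradient. Suppose that $w$ and $w'$ have the same pattern, norms at most $3$, and gradients $g,g'$ of norm at most $4$. If $\Psi(w),\Psi(w')\le s^2$ with $0\le s\le1$, then $|f(w)-f(w')|\le8s$ and $\nbr{g-g'}\le4\sqrt s$.
\end{lemma}

An unconditional guarantee has to allow for the trap found in~\cite{gitman}. Call a point \emph{$\epsilon$-terminal} if each layer either has $\nbr{g^l}\le\epsilon$, or is \emph{trapped} in the sense that
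\[
\nbr{w^l}\le\epsilon\qquad\text{and}\qquad\inner{w^l}{g^l}\ge(1-\epsilon)\nbr{w^l}\,\nbr{g^l}.
\]
A trapped layer is small and is heading almost straight at the origin.

\begin{theorem}\label{th:upper}
Let $f$ be convex with $1$-Lipschitz gradient, and let $\{f\le f(w_0)\}$ lie in the unit ball. Suppose that $\nbr{w_0^l}\ge r>0$ for all $l$, and let $0<\epsilon\le1$. With a fixed learning rate $0<\eta\le2^{-12m-78}\epsilon^{20}$, LARS reaches an $\epsilon$-terminal point of norm at most $3$ within
\[
7^{2^m}\Big(\frac1{\eta^2}+\frac3\eta\log\frac{12}{\epsilon r}\Big)
\]
iterations.
\end{theorem}

Any smooth convex function with bounded sublevel sets can be rescaled to this form. No lower bound on the norms of later iterates is assumed.

\begin{corollary}\label{cor:tight}
In Theorem~\ref{th:upper}, suppose that the layers are scalars and that $w_0^lw^{*l}\ge0$ for all $l$, for some minimizer $w^*$. Then the point found has $f-f^*\le8\sqrt m\,\epsilon$. Over all such problems with $r=2^{-m}$, the worst-case number of iterations that the best schedule in $[0,1/4]$ needs to reach $f-f^*\le2^{-m}$ is $2^{2^{\Theta(m)}}$.
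\end{corollary}
\begin{proof}
By convexity, $f-f^*\le\sum_lg^l(w^l-w^{*l})$. Layers with $|g^l|\le\epsilon$ contribute at most $4\sqrt m\,\epsilon$. Signs never change, so every other layer has $g^lw^{*l}\ge0$ and $|w^l|\le\epsilon$. Since $\nbr g\le4$, these layers also contribute at most $4\sqrt m\,\epsilon$. This proves the first claim and the upper bound in the second.

For the lower bound, take the function of Corollary~\ref{cor:lower}(a) and $w_0=(1,\dots,1)$. The initial gap lies between $\mu$ and $m^{31}$. By strong convexity, the initial sublevel set lies in a ball of radius $R=m^{O(1)}2^{\gamma m/2}$ around the origin. The function $f(Rw)/(2R^2)$, started at $w_0/R$, then belongs to the class. Its gap stays above $\mu/(2mR^2)>2^{-m}$ for $2^{2^{\Omega(m)}}$ iterations.
\end{proof}

\section{Discussion}

The trap in~\cite{gitman} is caused by a bad initial sign, so one might hope that correct signs, wide layers or random initialization make a safeguard near the origin unnecessary. Theorem~\ref{th:lower} rules this out. It also shows that no choice of norm, and no shared schedule bounded by $1/4$, restores a polynomial bound. A safeguard such as the lower clip in~\cite{lamb} is therefore needed for the worst-case efficiency of the algorithm.

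The results have several limits. They concern exact arithmetic, exact gradients and no momentum, and they do not say that such delays occur in a typical network. The function in Theorem~\ref{th:lower} has exponentially many pieces, and the theorem applies only for very large $m$. Section~\ref{sec:chain} gives the bound that is meaningful for realistic numbers of layers. We have not optimized the exponents in Theorem~\ref{th:upper}. For vector layers, that theorem leaves open whether random initialization avoids the trapped alternative.

\section{Conclusion}

Layer-wise proportional updates can need doubly exponentially many steps on smooth strongly convex functions that gradient descent handles in polynomial time. Apart from trapping at the origin, a doubly exponential number of steps also suffices for LARS. It remains open how momentum and gradient noise change these bounds, and whether a superpolynomial delay is possible on quadratics with polynomial condition number.

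\newpage
\section*{Appendix}

\textbf{Lemma~\ref{lm:target}.} \textit{A layer following nonnegative targets has properties (i)--(iv).}

\begin{proof}
(i) Let $D=\nbr{w-\theta e}$. If $D=0$ nothing moves. Otherwise the step has length $\eta\nbr w$ and points at $\theta e$. Either it stays on the segment and reduces $D$ by $\eta\nbr w$, or the new distance is $\eta\nbr w-D\le\eta(\theta+D)-D\le\eta\theta$.

(ii) We have $x^+-x=\eta\nbr w(\theta-x)/D$. In $\C$,
\[
x\le\nbr w\le2x,\qquad |\theta-x|\le D\le|\theta-x|+x .
\]
This gives the first claim. The ratio $|\theta-x|/D$ is at least $1/2$ if $x\le\theta/2$, and at least $1/3$ if $x\ge2\theta$. The rates follow, since $1+\eta/2\ge e^{\eta/3}$. If $\theta\ge c$, then $x$ can decrease only when $x>c$, and in that case $x^+\ge(1-2\bar\eta)c$. The case $\theta\le c$ is symmetric.

(iii) By (ii), $x$ enters $[c/2,2c]$ within time $3|\log(x/c)|+1/4$ and stays there. At that point $D\le3c$. Every further step either leaves the layer settled or reduces $D$ by at least $\eta c/2$, so time $6$ more suffices.

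(iv) Until it settles, the layer equals $uw+(1-u)ce$ for some $u\in(0,1]$. Its norm is then at least $u\nu$, and its distance to $ce$ is $D=u\nbr{w-ce}\le2Bu$. Each step thus multiplies $D$ by at most $1-\eta\nu/(2B)$. After time $(2B/\nu)\log(8B/c)$ we have $D\le c/4$, and the last part of the proof of (iii) applies.
\end{proof}

\medskip\noindent
\textbf{Theorem~\ref{th:lower}.} \textit{There is a $\mu$-strongly convex function with $2$-Lipschitz gradient on which, for every start~\eqref{eq:init} and every schedule in $[0,\bar\eta]$, at least a $1/m$ fraction of the initial gap remains up to time $2^Q$.}

\medskip\noindent
\emph{Proof.} Put $K=8000$, $B=m^3$, $M=m^2$, $p=\lfloor m/4\rfloor$ and $\rho=B^{-4}$, so that $\gamma=1/(8K)$. Let $n\ge2$ be the largest integer with $n\le\gamma m$ and $2^n\le1/(m^7\mu\bar\eta)$, and set
\[
P=2^n,\qquad\delta=1/P,\qquad N=P^2,\qquad\tau_i=m\,2^{i/(KP)} .
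\]
Throughout, $m$ is sufficiently large. In particular,
\begin{equation}\label{eq:par}
\mu mB^2\le1,\qquad\mu mB^2\bar\eta\le\delta,\qquad3\log(4B/\delta)+20\le m/100 .
\end{equation}
We construct $f$ with minimizer $B(e,\dots,e)$ and start from the points~\eqref{eq:init} multiplied by $\rho$. Since~\eqref{eq:update} commutes with scaling, the function in the theorem is $\rho^{-2}f(\rho w)$.

\paragraph{Step 1: the layers.}
There are $p$ \emph{starter} layers, denoted $\ell(-p),\dots,\ell(-1)$. All the others are \emph{main} layers. Each main layer has a \emph{scale} $W$ and a set of \emph{centers} in $[0,N]$.
\begin{itemize}
\item For each $W\in\{1,2,4,\dots,P/2\}$ and each residue modulo $K$, there is one layer of scale $W$. Its centers are the points $qW\in[0,N]$ with $q$ in that residue class.
\item For each residue modulo $K$, each position in $\{0,\dots,n\}$ and each binary digit, there is one layer of scale $P$. Its centers are the points $qP\in[0,N]$ such that $q$ is in that residue class and has that digit in that position.
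\end{itemize}
This uses $p+Kn+2K(n+1)\le m$ layers. The remaining layers get scale $P$ and no centers.

The \emph{window} of a center $z$ is $[z-1000W,z+1000W]$. Centers of one layer are at least $KW$ apart, so its windows are disjoint. Within a window, $\tau_z/2\le\tau_i\le2\tau_z$. A main layer is \emph{idle at} $i$ if all its centers are at distance at least $1002W$ from $i$.

For $0\le i\le N$, let $\ell(i)$ be the layer of scale $1$ that has $i$ as a center. For every $-p\le i\le N$ we call $\ell(i)$ \emph{clock} $i$. Put $\delta_i=1$ for $i<0$ and $\delta_i=\delta$ for $i\ge0$.

\paragraph{Step 2: the function.}
For each $j\in\{-p,\dots,N\}\cup\{\infty\}$ we define a height $b_j$, a vector of forces $a_j\in[0,1]^m$ and a vector of resting positions $c_j\in[0,B]^m$. The heights are
\[
b_j=M|j|\quad(j<0),\qquad b_j=-M\delta^2j\quad(0\le j\le N),\qquad b_\infty=-2M .
\]
Note that $b_N=-M$. Set $a_\infty=0$ and $c_\infty=(B,\dots,B)$. For a starter layer $l=\ell(i)$ and finite $j$, set $a_j^l=\mathbf 1[j=i]$ and $c_j^l=B\,\mathbf 1[j\ge i]$.

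For a main layer $l$ of scale $W$ and $0\le j\le N$, let $z$ be a center nearest to $j$ and let $u=|j-z|$, with $u=\infty$ if there are no centers. Set
\[
a_j^l=\delta(W-u)_+,\qquad
c_j^l=\begin{cases}\sigma&\text{if } z-1000W\le j<z+W,\\[2pt]
B\delta\min\{W,\max\{1,u-1000W\}\}&\text{otherwise.}\end{cases}
\]
Here $\sigma=\delta^2e^{-H}$ depends on the center, with $H=\tau_z$ if $W=1$ and $H=33W\tau_z$ if $W>1$. For $j<0$, a main layer has $a_j^l=0$ and $c_j^l=c_0^l$. Thus $c_{-1}=c_0$, and a layer that is idle at $i$ has $c_{i-1}^l=c_i^l=B\delta W$.

For $0\le i,j\le N$ and $d=\min\{\delta|i-j|,1\}$, the definitions give
\begin{equation}\label{eq:facts}
|a_i^l-a_j^l|\le d,\quad|c_i^l-c_j^l|\le Bd,\quad\inner{a_j}{c_j}\le m\delta^2,\quad\nbr{a_j}_2\le\nbr{a_0}_2,\quad\sum_la_j^l\ge1 .
\end{equation}
For the last two, group the layers by scale and, at scale $P$, also by digit position. Within a group the entries of $a_j$ sum to $\delta W$, and for $j=0$ only one of them is nonzero.

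Now put $v_j=a_j+\mu c_j$. For a probability vector $\lambda$, write $\bar v=\sum_j\lambda_jv_j$. Define
\[
f(w)=F(x)+\frac\mu2\nbr w_2^2,\qquad
F(x)=\max_\lambda\Big\{\sum_j\lambda_j\Big(b_j+\frac\mu2\nbr{c_j}_2^2+\frac12\nbr{v_j}_2^2\Big)-\inner{\bar v}{x}-\frac12\nbr{\bar v}_2^2\Big\}.
\]
The function $F(-x)$ is the conjugate of a closed $1$-strongly convex function of $\bar v$. Hence $F$ is convex, the optimal $\bar v$ is unique, and $\nabla F=-\bar v$ is $1$-Lipschitz. So $f$ is $\mu$-strongly convex with $2$-Lipschitz gradient, and
\[
\nabla_lf(w)=\mu(w^l-\theta^le),\qquad\theta=\sum_j\lambda_j\,(c_j+a_j/\mu)
\]
for any optimal $\lambda$. Every layer therefore follows a nonnegative target, as in Lemma~\ref{lm:target}.

Differentiating in $\lambda$ shows that $\lambda$ is optimal exactly when it is supported on maximizers of
\[
\psi_j=b_j-\inner{a_j}{x}+\frac\mu2\nbr{x-c_j}_2^2+\frac12\nbr{v_j-\bar v}_2^2 .
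\]
For $x\in[-1,2B]^m$, the last two terms add up to at most $3m$. At $x=c_\infty$ and $\bar v=v_\infty$, every finite $j$ has $\psi_j\le pM-B+3m<\psi_\infty$. Hence $B(e,\dots,e)$ is the minimizer, and $f^*=-2M$.

\paragraph{Step 3: which targets occur.}
The first lemma explains the choice of centers. Far from $i$, every force vector acts on some layer that is idle at $i$.

\begin{lemma}\label{lm:sep}
Let $0\le i,j\le N$ with $h=|i-j|\ge K/4$, and let $d=\min\{\delta h,1\}$. Then some layer $l$, of some scale $W$, is idle at $i$ and satisfies $a_j^l\ge\delta W/2\ge d/K$.
\end{lemma}
\begin{proof}
Let $W$ be the largest power of two not exceeding $\min\{4h/K,P\}$. Then $\delta W/2\ge d/K$. Choose $z=qW\in[0,N]$ with $|z-j|\le W/2$. Every layer of scale $W$ with center $z$ has $a_j^l\ge\delta W/2$. Moreover, $|z-i|\ge KW/4-W/2\ge1002W$.

If $W<P$, then $h<KW/2$. All other points of $z+KW\mathbb Z$ are then at distance at least $KW/2-W/2$ from $i$, so the layer is idle at $i$.

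If $W=P$, at most one point $q'P\in[0,N]$ with $q'\equiv q\pmod K$ is closer to $i$ than $1002P$, and $q'\ne q$. Choose a position in which the digits of $q$ and $q'$ differ, or any position if there is no such $q'$. The layer with center $z$ that belongs to this position is idle at $i$.
\end{proof}

Say that clock $j$ is \emph{up} if $x^{\ell(j)}\ge B\delta_j/2$. Call $x$ \emph{admissible for} $i\in\{-p,\dots,N\}$ if the following conditions hold.
\begin{itemize}
\item[(A1)] $x\in[-1,2B]^m$, and $x^l\le\delta_i^2$ whenever $a_i^l>0$.
\item[(A2)] Clock $j$ is up for every $j\le i-2$ such that $j<0$ or $j>i-K/4$.
\item[(A3)] If $i\ge0$, then $x\ge0$, every main layer has $|x^l-c_i^l|\le2B(\delta+\bar\eta)$, and every layer idle at $i$ has $x^l\ge c_i^l/2$.
\end{itemize}

\begin{lemma}\label{lm:active}
If $x$ is admissible for $i$, then some optimal $\lambda$ is supported on $\{i-1,i\}$. If in addition clock $i-1$ is up, or $i=-p$, then $\lambda_i=1$ is optimal.
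\end{lemma}
\begin{proof}
Let $J$ be the claimed support, and maximize over the vectors $\lambda$ supported on $J$. It suffices to show that $\psi_j\le\psi_i$ for all $j\notin J$. The difference $\psi_j-\psi_i$ is affine in $\bar v$, so we may take $\bar v=v_s$ with $s\in J$.

Suppose that $j=\infty$, or that $i<0$ and $j>i$. Then $b_j\le b_i-M$, and (A1) gives $\psi_j-\psi_i\le-M+5m<0$.

Suppose that $j<0$ and $j<i$. Then clock $j$ is up, so $\psi_j-\psi_i\le(p+1)M-B/2+4m<0$.

In the remaining case $0\le i,j\le N$. Put $h=|i-j|$ and $d=\min\{\delta h,1\}\ge\delta$. By (A1), $\inner{a_i}x\le md^2$. The vectors $c_i$ and $c_j$ agree on starter layers, so \eqref{eq:par}, \eqref{eq:facts} and (A3) give
\[
\frac\mu2\big(\nbr{x-c_j}_2^2-\nbr{x-c_i}_2^2\big)\le\mu mB^2\Big(\frac{d^2}2+2(\delta+\bar\eta)d\Big)\le5d^2 .
\]
Next we claim that $\frac12(\nbr{v_j-v_s}_2^2-\nbr{v_i-v_s}_2^2)\le8md^2$. For $s\ge0$ this holds because each entry of $v_j-v_s$ is at most $4d$ in absolute value. For $s=-1$ we have $i=0$, and $v_{-1}-\mu c_0=a_{-1}$ is supported on a starter layer. By~\eqref{eq:facts}, the expression then equals
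\[
\frac12\big(\nbr{a_j+\mu(c_j-c_0)}_2^2-\nbr{a_0}_2^2\big)\le\mu\inner{a_j}{c_j}+\frac{\mu^2}2\nbr{c_j-c_0}_2^2\le2md^2 .
\]
Together these bounds give
\begin{equation}\label{eq:score}
\psi_j-\psi_i\le M\delta^2(i-j)-\inner{a_j}x+10md^2 .
\end{equation}
If $i<j<i+K/4$, the right side is at most $\delta^2h(10mh-M)<0$.

Otherwise $\inner{a_j}x\ge Bd^2/K^2$. For $h\ge K/4$ this follows from Lemma~\ref{lm:sep} and (A3). For $i-K/4<j<i$, clock $j$ is up and contributes at least $B\delta^2/2$, while $d<K\delta/4$. Finally, $1\le h\le\delta^{-2}$ implies $\delta^2h\le d^2$. So the right side of~\eqref{eq:score} is at most $(M+10m-B/K^2)d^2<0$.
\end{proof}

\paragraph{Step 4: the trajectory.}
Phase $-p$ begins at $k=0$. Phase $i$ ends, and phase $i+1$ begins, at the first later iterate with $x^{\ell(i)}>\delta_i^2$. A step belongs to the phase of the iterate from which it is taken.

We prove by induction on $k$ that every iterate before the end of phase $N$ is admissible for its phase. Each assertion below about an iterate, or about the time elapsed up to it, uses only the targets of earlier steps. By the induction hypothesis, these targets are given by Lemma~\ref{lm:active}. Items (i)--(iv) refer to Lemma~\ref{lm:target}.

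\emph{(a) Layers outside the cone.} By (i), a layer that has not entered $\C$ has the form $uw_0^l+se$ with $0\le u\le1$ and $s\ge0$. Hence $x^l\ge-\rho$ and $\nbr{w^l-x^le}\le2\rho$. Since the layer is outside $\C$, it follows that $|x^l|\le2\rho$ and $\nbr{w^l}\le4\rho$.

\emph{(b) A clock after its phase.} When phase $j+1$ begins, clock $j$ lies in $\C$ and has $\delta_j^2<x\le2\delta_j^2$, by (a) and (ii). During that phase its target is at least $B\delta_j$. By (ii), it is up after time $3\log(B/\delta_j)$, and $x\le B\delta_j$ at the first iterate where it is up. From then on its target equals $B\delta_j$, so $x$ stays in $[B\delta_j/2,2B\delta_j]$. For $j<0$ this holds in all later phases. For $j\ge0$ it holds until the next window of the layer, which begins no earlier than phase $j+K-1000>j+K/4$.

\emph{(c) Negative phases.} Let phase $i<0$ begin at time $T_i$. Until then clock $i$ has had target $0$, so its norm is at most $\rho e^{-T_i}$. Therefore
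\[
T_{i+1}-T_i\ge T_i+4\log B .
\]
By (b), clock $i-1$ is up by the end of the phase. We also get $T_0\ge2^p-1$.

Throughout the negative phases, a main layer has the fixed target $c_0^l\in[\delta^2e^{-66Pm},B]$. By (i) it keeps $x^l\le2B$. By (iv) with $\nu=\rho2^{-m/10}$, it is settled after time
\[
2B^5\,2^{m/10}\cdot67Pm+7<2^p-1 .
\]
So at the start of phase $0$ every main layer is settled at $c_0^l$, and all layers lie in $\C$.

\emph{(d) Duration of a phase $i\ge0$.} Clock $i$ begins this phase settled at $\sigma=\delta^2e^{-\tau_i}$. This is shown in (e), using earlier phases only. By (ii), its coordinate grows by a factor of at most $e^{2t}$ in time $t$. Hence the phase cannot end before time $\tau_i/3$ has passed.

By (b), clock $i-1$ is up within time $3\log(B/\delta)+1$. Meanwhile the targets of clock $i$ are at least $\sigma$, so it keeps $x\ge\sigma/2$. For the rest of the phase its target is at least $\delta/\mu$, so it exceeds $\delta^2$ within a further time $3\tau_i+4$. Thus
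\begin{equation}\label{eq:duration}
\text{phase } i \text{ takes time at most } 4\tau_i\text{, and at least } \tau_i/3 \text{ if it ends.}
\end{equation}

\emph{(e) A main layer inside a window.} Let the window have center $z$ and scale $W$. We first show that the layer is settled at $\sigma$ when phase $\max\{z-W+1,0\}$ begins.

If $z-1000W\le0$, this follows from (c) and (i). Otherwise, by (f) for the preceding phase, the layer enters the window settled at $B\delta$. In the first phase of the window its targets lie in $[\sigma,B\delta]$, so $x\in[\sigma/2,2B\delta]$. In the next $999W$ phases its target is $\sigma$. By~\eqref{eq:duration}, these phases take time at least
\begin{equation}\label{eq:enough}
999W\tau_z/6\ \ge\ 3\big(H+\log(2B/\delta)\big)+7 ,
\end{equation}
which is enough by (iii).

Suppose that $W>1$. The phases $z-W+1,\dots,z+W$ take time at most $16W\tau_z$ in total, and their targets are at least $\sigma$. By (ii), throughout these phases and at their end,
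\[
\sigma/2\ \le\ x\ \le\ \tfrac54\,\delta^2e^{-33W\tau_z}e^{32W\tau_z}\ \le\ \delta^2 .
\]
In the remaining $999W$ phases of the window the target is $B\delta$. By~\eqref{eq:enough} and (iii), the layer leaves the window settled at $B\delta$.

Suppose that $W=1$. The layer is then clock $z$, so $x\le\delta^2$ during phase $z$ by definition. Afterwards (b) applies, and by (iii) the layer again leaves the window settled at $B\delta$.

In both cases $0<x\le2B\delta$ and $0<c_i^l\le B\delta$ throughout the window, so $|x-c_i^l|\le2B\delta$.

\emph{(f) A main layer outside its windows.} The layer begins such a phase $i\ge0$ settled at $c_{i-1}^l$, by (c), (e), or the present item for phase $i-1$. We have $a_{i-1}^l=a_i^l=0$. The numbers $c_{i-1}^l$ and $c_i^l$ lie in $[B\delta,B]$ and differ by at most $B\delta$. The target stays between them, so (ii) gives
\[
(1-2\bar\eta)\min\{c_{i-1}^l,c_i^l\}\ \le\ x\ \le\ (1+2\bar\eta)\max\{c_{i-1}^l,c_i^l\}.
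\]
This implies both bounds in (A3), and also $|\log(x/c_i^l)|\le\log4$. Once clock $i-1$ is up, the target is $c_i^l$. By (b), (iii) and~\eqref{eq:par}, the layer is settled at $c_i^l$ within time $m/100<\tau_i/3$ of the start of the phase. It therefore leaves the phase settled at $c_i^l$.

These items close the induction. Condition (A1) follows from (a)--(f) and the definition of the phases. Condition (A2) follows from (b) and the lower bounds on durations in (c) and (d). Condition (A3) follows from (c), (e) and (f).

\paragraph{Step 5: the gap.}
By~\eqref{eq:duration}, phase $N$ cannot end before time $\tau_N/3>2^{P/K}$. The choice of $n$ gives $P/K\ge Q$. So every iterate with $t_k\le2^Q$ is admissible for some $i\le N$. Taking $\lambda_i=1$ in the definition of $F$ and using (A1), we get
\[
f(w_k)\ge b_i-\inner{a_i}x\ge-M-m,\qquad\text{that is,}\qquad f(w_k)-f^*\ge M-m .
\]
At the starting point, the definition of $F$ gives $f(w_0)=pM+O(m)$. Hence
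\[
pM\le f(w_0)-f^*\le(p+3)M\le m(M-m),
\]
which proves the lower bound.

After $k$ steps, gradient descent with step $1/2$ has gap at most $\nbr{w_0-w^*}_2^2/k\le2m^7/k$. This is below $pM/m$ for some $k=O(m^5)$.\hfill$\square$

\bigskip\noindent
\textbf{Lemma~\ref{lm:pattern}.} \textit{Under the stated norm bounds, two points with the same pattern and $\Psi\le s^2\le1$ satisfy $|f(w)-f(w')|\le8s$ and $\nbr{g-g'}\le4\sqrt s$.}

\begin{proof}
Let $S$ be the common pattern. Then $\sum_{l\in S}\nbr{w'^l}^2\le\Psi(w')$ and $\sum_{l\notin S}\nbr{g^l}^2\le\Psi(w)$. Splitting the inner product over $S$ and its complement gives $|\inner g{w'}|\le4s+3s$. Also $|\inner gw|\le\Psi(w)\le s$. Hence $|\inner g{w-w'}|\le8s$, and by symmetry the same holds for $g'$. Convexity now gives the first claim. The standard inequality $\nbr{g-g'}^2\le\inner{g-g'}{w-w'}$ gives the second.
\end{proof}

\medskip\noindent
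\textbf{Theorem~\ref{th:upper}.} \textit{With a fixed learning rate $\eta\le2^{-12m-78}\epsilon^{20}$, LARS reaches an $\epsilon$-terminal point of norm at most $3$ within $7^{2^m}(\eta^{-2}+A)$ iterations, where $A=3\eta^{-1}\log(12/(\epsilon r))$.}

\begin{proof}
Write $f_k=f(w_k)$. If $f_0-f^*\le\epsilon^2/2$, then $\nbr{g_0}\le\epsilon$ and we are done. Otherwise, suppose that $f(w)\le f_0+\epsilon^2/2$. The midpoint of $w$ and a minimizer then lies in $\{f\le f_0\}$, so $\nbr w\le3$ and $\nbr{\nabla f(w)}\le4$. At such an iterate the step has length at most $3\eta$, and smoothness gives
\begin{equation}\label{eq:descent}
f_{k+1}\le f_k-\eta\Psi(w_k)+5\eta^2 .
\end{equation}
Put $s=\sqrt{10\eta}$ and $u=2^{-m-6}\epsilon^2$. The bound on $\eta$ implies $2^ms\le u^5/160$. Call an iterate \emph{quiet} if $\Psi\le s^2$. By~\eqref{eq:descent}, a step from any other iterate decreases $f$ by at least $\eta\Psi/2\ge5\eta^2$.

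\emph{The objective is almost monotone.} By Lemma~\ref{lm:pattern}, the values of $f$ at quiet iterates lie in $2^m$ intervals of length $8s$. A step that increases $f$ starts in one of them and rises by at most $5\eta^2\le s$. If $j<k$ and $f_j<f_k$, every value between $f_j$ and $f_k$ is crossed by such a step. Hence
\[
f_k\le f_j+\Delta\quad\text{for all } j\le k,\qquad\text{where }\Delta=9\cdot2^ms .
\]
Since $\Delta\le\epsilon^2/2$, induction on $k$ shows that the bounds above hold at every iterate.

\emph{The gradient is almost constant between two visits to a pattern.} Let $k\le k'$ be quiet iterates with the same pattern. On $[k,k']$ the objective stays in $[f_k-8s-\Delta,\,f_k+\Delta]$. This interval has length $\omega\le22\cdot2^ms\le u^5/6$.

Call an iterate \emph{slow} if $\Psi\le u^4$. Quiet iterates are slow. A run of consecutive iterates in $[k,k']$ that are not slow has at most $2\omega/(\eta u^4)$ members. Over their steps the gradient moves by at most $6\omega/u^4\le u$. From one slow iterate up to the next, it therefore moves by at most $u+3\eta\le2u$.

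By Lemma~\ref{lm:pattern}, the gradients at slow iterates with a given pattern form a set of diameter at most $4u$. Fix $j\in[k,k']$. Starting from $k$, jump to the last slow iterate in $[k,j]$ with the current pattern, then advance to the next slow iterate or to $j$, whichever comes first. Repeating this reaches $j$ in at most $2^m$ rounds, and each round changes the gradient by at most $6u$. Hence
\begin{equation}\label{eq:const}
\nbr{g_j-g_k}\le2^{m+3}u=\epsilon^2/8\qquad(k\le j\le k').
\end{equation}

\emph{A wait that is not terminal ends.} Keep $k$ and $k'$ as above, and suppose that $w_k$ is not $\epsilon$-terminal. Then some layer $l$ has $\nbr{g_k^l}>\epsilon$ and is not trapped. Write $y_j=w_j^l$ and $\hat g_j=g_j^l/\nbr{g_j^l}$. Since $\nbr{y_k}\le s^2/\epsilon\le\epsilon$, we must have $\inner{y_k}{\hat g_k}<(1-\epsilon)\nbr{y_k}$. By~\eqref{eq:const}, $\nbr{\hat g_j-\hat g_k}\le\epsilon/4$ on $[k,k']$.

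Let $\alpha=1-\epsilon/2$ and $Z_j=\alpha\nbr{y_j}-\inner{y_j}{\hat g_k}$. Convexity of the norm gives $\nbr{y_{j+1}}\ge\nbr{y_j}-\eta\inner{y_j}{\hat g_j}$. Therefore
\[
Z_{j+1}-Z_j\ \ge\ \eta\big(\nbr{y_j}\inner{\hat g_j}{\hat g_k}-\alpha\inner{y_j}{\hat g_j}\big)\ \ge\ \eta\alpha\big(\nbr{y_j}-\inner{y_j}{\hat g_k}\big)\ \ge\ \eta\alpha Z_j .
\]
A step multiplies the norm of a layer by at least $1-\eta$, so $Z_k\ge\frac\epsilon2\nbr{y_k}\ge\frac\epsilon2re^{-2\eta k}$. Also $Z_{k'}\le6$ and $1+\eta\alpha\ge e^{\eta/3}$. It follows that
\begin{equation}\label{eq:seven}
k'\le7k+A .
\end{equation}

\emph{Counting the patterns.} Always $f_k-f^*\le3$, so a run of iterates that are not quiet has at most $3/(5\eta^2)$ members. The first quiet iterate $k_1$ thus satisfies $k_1\le\eta^{-2}$, and consecutive quiet iterates are at most $\eta^{-2}$ apart.

If $w_{k_i}$ is not $\epsilon$-terminal, then by~\eqref{eq:seven} there is a last quiet iterate with its pattern. Let $k_{i+1}$ be the next quiet iterate after that one. Then $k_{i+1}\le7k_i+A+\eta^{-2}$. The patterns at $k_1,k_2,\dots$ are distinct, so $w_{k_i}$ is $\epsilon$-terminal for some $i\le2^m$. For this $i$ we have $k_i\le7^{2^m}(\eta^{-2}+A)$.
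\end{proof}

\end{document}
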